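# Exact Asymptotics for the Minimax Method of Conformal Mapping on Regions with Corners

Claude

*Autonomous unpublished manuscript*

Let $G\ni0$ be a Jordan region with piecewise analytic boundary and no cusps. The least maximum norm $\rho_n$ of a polynomial of degree at most $n$ with $p(0)=0$, $p'(0)=1$ tends to the conformal radius $\rho$. If $\alpha\pi$ is the largest angle at which the Riemann map is singular, we evaluate $\lim n^{2(2-\alpha)/\alpha}(\rho_n-\rho)$ in terms of gamma functions and the corner coefficients of the interior and exterior conformal maps. The limit is positive unless $1/\alpha$ is an integer. We also find the corresponding error term of the extremal polynomials inside $G$. The proof solves a one-sided approximation problem on a sector by means of an anharmonic oscillator.

Für stückweise analytisch berandete Jordangebiete ohne Spitzen wird der Fehler des Minimax-Verfahrens für den konformen Radius asymptotisch exakt bestimmt, sofern der größte singuläre Innenwinkel nicht von der Form $\pi/k$ ist. Dazu wird eine einseitige Approximationsaufgabe auf einem Sektor mit Hilfe eines anharmonischen Oszillators gelöst.

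## 1. Introduction

One of the purposes for which algorithms for complex Chebyshev approximation were developed was the computation of conformal maps. Krabs and Opfer [9] and Opfer [15, (5.4)] proposed to solve

$$\rho_n=\min\{\|p\|:\ \deg p\le n,\ p(0)=0,\ p'(0)=1\},\tag{1.1}$$

where $\|\cdot\|$ is the maximum norm on the closure of a region $G$; see also [6]. The number $\rho_n$ approximates the conformal radius, and the minimizer approximates the mapping function. We determine the error of this method when $G$ has corners.

More is known about methods that minimize an integral norm. Let $\alpha\pi$ be the largest interior angle and $M=(2-\alpha)/\alpha$. Continuing work of Gaier [5], Andrievskii and Gaier [1] showed that the Bieberbach polynomials have uniform error $O(n^{-M}\sqrt{\log n})$. This gives the same bound for the error of $\rho_n$. Pritsker [16, 17] obtained rates for boundary integral norms and showed, for the Szegő kernel method, that the rate is squared on compact subsets. We know of no earlier determination even of the order of the error in (1.1). When $1/\alpha$ is not an integer we shall find that the order is $n^{-2M}$ and that the constant has a closed form. By comparison, no closed form is known for Bernstein's constant in the uniform approximation of $|x|$.

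Magnification at a corner turns (1.1) into a one-sided approximation problem for entire functions on a sector. On a line such problems go back to Beurling and Selberg, and they are solved by matching an interpolating function with a positive quadrature formula [7, 12, 19]. We follow that plan, but both objects have to be found anew. We obtain them from the rotational symmetry of the oscillator with potential $x^{2M}$. This symmetry and its Wronskian relations are due to Sibuya [18], Voros [20], Dorey and Tateo [3], and Bazhanov, Lukyanov and Zamolodchikov [2]; expansions like (3.7) below are also known in that theory. The new points are the extremal function (4.1), its positivity, the quadrature formula (4.6), and the passage to polynomials. The device of damping a trial function near the corners was used for Chebyshev polynomials in [13].

Throughout, $G\ni0$ is bounded by a Jordan curve made of finitely many closed analytic arcs. They meet at corners $z_k$ with interior angles $\alpha_k\pi$, $0<\alpha_k<2$. Let $\varphi$ map $G$ conformally onto the unit disk with $\varphi(0)=0$ and $\varphi'(0)=1/\rho>0$. Let $\Phi$ map the exterior of $G$ onto the exterior of the disk with $\Phi(\infty)=\infty$. Put

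$$w_k=\varphi(z_k),\qquad \Lambda_k=\lim_{\partial G\ni z\to z_k}\frac{|\varphi(z)-w_k|}{|\Phi(z)-\Phi(z_k)|^{(2-\alpha_k)/\alpha_k}}\in(0,\infty).\tag{1.2}$$

A corner is *singular* if $\varphi$ has no analytic continuation to a neighborhood of it. Every corner with $1/\alpha_k\notin\mathbb N$ is singular, and for a polygon there are no others. We assume that a singular corner exists, since otherwise $\rho_n\to\rho$ geometrically. From now on $\alpha\pi$ is the largest angle at a singular corner, and $\mathcal D$ is the set of indices of the singular corners with this angle.

Functions on $\overline G$ and on the closed disk are identified by $w=\varphi(z)$, and $\sigma$ is normalized arc length on the unit circle.

## 2. Statement of the Results

For $0<\alpha<2$ let

$$\nu=\frac1\alpha,\qquad \mu=\frac1{2-\alpha},\qquad M=\frac\nu\mu=2\nu-1,\qquad A_0=\frac{\sqrt\pi\,\Gamma(\mu+\frac12)}{\Gamma(\mu+1)}.$$

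Put $j=1$ if $\sin\pi\nu>0$ and $j=0$ otherwise, and define

$$c(\alpha)=\frac{|\sin\pi\nu|}{2\sqrt\pi}\;\frac{\Gamma(2\nu)\,\Gamma(3\nu-j)\,\Gamma(\nu+j)}{\Gamma(2\nu+\frac12)}\;A_0^{2M}.\tag{2.1}$$

Thus $c(\alpha)>0$ unless $\nu$ is an integer.

**Theorem 1.** *Let $G$ be as in Section 1 and let $p_n$ solve* (1.1). *Then*

$$\lim_{n\to\infty}n^{2M}\Big(\frac{\rho_n}{\rho}-1\Big)=\frac{c(\alpha)}2\sum_{k\in\mathcal D}\Lambda_k^2,\tag{2.2}$$

*and, uniformly on compact subsets of $G$,*

$$\lim_{n\to\infty}n^{2M}(\rho\varphi-p_n)=c(\alpha)\,\rho\,\varphi^2\sum_{k\in\mathcal D}\frac{\Lambda_k^2}{w_k-\varphi}.\tag{2.3}$$

The same constant governs other extremal problems. Every finite linear combination of values and derivatives at points of $G$ can be written as

$$\mathcal L(f)=\int f\,\overline B\,P\,d\sigma,\tag{2.4}$$

with a finite Blaschke product $B$ and a continuous $P\ge0$ [4, Chapter 8]. Its norm on the bounded analytic functions is $\|\mathcal L\|=\int P\,d\sigma$. Let $\|\mathcal L\|_n$ be its norm on the polynomials in $z$ of degree at most $n$.

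**Theorem 2.** *Let $G$ be as in Section 1, let $B$ be a nonconstant finite Blaschke product, and let $P$ be continuous and strictly positive. Then the functional* (2.4) *satisfies*

$$\lim_{n\to\infty}n^{2M}\big(\|\mathcal L\|-\|\mathcal L\|_n\big)=\frac{c(\alpha)}2\sum_{k\in\mathcal D}\Lambda_k^2\,|B'(w_k)|\,P(w_k).$$

To state the problem on the sector, let $\theta=\pi\alpha/2$, $\omega=e^{i\theta}$, and $S=\{|\arg z|\le\theta\}\cup\{0\}$. Put $g(z)=\operatorname{Re}(-z)^\mu$ outside $S$ and $g=0$ on $S$. Let $\mathcal K$ be the class of entire functions $H$ with

$$\log|H(z)|\le g(z)+o(|z|^\mu)\quad(z\to\infty),\qquad \operatorname{Re}H(z)\ge\operatorname{Re}z^\nu\quad(z\in S).$$

In the variable $\zeta=z^\nu$, the function $H-z^\nu$ has nonnegative real part in the right half-plane. By the Herglotz representation the limit

$$\mathcal C(H)=\lim_{x\to+\infty}x^\nu\operatorname{Re}(H(x)-x^\nu)\in[0,\infty]$$

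exists. When it is finite,

$$\mathcal C(H)=\frac1\pi\int_{\partial S}\operatorname{Re}H\,|d\zeta|.\tag{2.5}$$

**Theorem 3.** *For $0<\alpha<2$ we have $\min_{H\in\mathcal K}\mathcal C(H)=c(\alpha)$. If $\nu\notin\mathbb N$, there is a minimizer whose real part vanishes on $\partial S\setminus\{0\}$ exactly at the points $\omega^{\pm1}A_0^{1/\mu}E_l$. Here $E_l$ runs through the eigenvalues of*

$$-y''+\Big(x^{2M}+\frac{\ell^2-1/4}{x^2}\Big)y=Ey,\qquad \ell=\nu-j,\tag{2.6}$$

*with $y=x^{\ell+1/2}(1+O(x^2))$ at $0$ and $y(\infty)=0$.*

For integer $\nu$ the function $H=z^\nu$ proves Theorem 3. In Sections 3 and 4 we therefore assume $\nu\notin\mathbb N$. An asymptotic relation holds *inside* a sector if it holds uniformly on closed subsectors that avoid the boundary rays.

## 3. An Anharmonic Oscillator

Put $\beta=\alpha\ell=1-j\alpha$ and $\gamma=(\beta^2-1)/4$. Then

$$0<|\beta|\le1,\qquad \alpha+\beta\ge1,\qquad \gamma\le0,\qquad \sin\pi\ell<0.$$

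The substitution $\xi=x^{2\nu}/(2\nu)$, $u=x^{M/2}y$, $E=(2\nu)^{1/\mu}t$ transforms (2.6) into

$$u''=(1-V)u,\qquad V=t\xi^{\alpha-2}-\gamma\xi^{-2}.\tag{3.1}$$

This equation has solutions

$$\psi=\xi^{(1+\beta)/2}F_+(\xi^2,t\xi^\alpha),\qquad \tilde\psi=\xi^{(1-\beta)/2}F_-(\xi^2,t\xi^\alpha),\qquad F_\pm(0,0)=1.$$

Indeed, the coefficient $f_{ab}$ of $(t\xi^\alpha)^a\xi^{2b}$ must satisfy $p(p\pm\beta)f_{ab}=f_{a,b-1}-f_{a-1,b}$, where $p=a\alpha+2b$. Since $\nu\notin\mathbb N$, we have $|p(p\pm\beta)|\ge c(a+b)^2$. Hence $|f_{ab}|\le C^{a+b}/((a+b)!)^2$, and $F_\pm$ are entire with

$$|F_\pm(X,Y)|\le C\exp\big(C\sqrt{|X|+|Y|}\big).\tag{3.2}$$

With $W(f_1,f_2)=f_1f_2'-f_1'f_2$ we have $W(\tilde\psi,\psi)=\beta$.

The first lemma is a form of the Liouville–Green approximation (cf. [14, Chapter 6]).

**Lemma 1.** *There is $C_0$ such that, for $|\arg\xi|\le\pi$ and $|\xi|\ge C_0(1+|t|)^\mu$, the solution of* (3.1) *that decays at $+\infty$ has a logarithmic derivative $r(\xi,t)$ which is holomorphic in both variables and satisfies $|r+1|\le\frac14$. For fixed $t\ne0$ we have $r+1\sim\frac t2\xi^{\alpha-2}$ as $\xi\to\infty$.*

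*Proof.* The function $e=r+1$ must satisfy $e'-2e=-V-e^2$. For $|\phi|\le2\pi/3$ consider the equation

$$e(\xi)=\int_0^{\infty\exp(i\phi/2)}\exp(-2x)\,(V+e^2)(\xi+x)\,dx$$

on the half-plane $\operatorname{Re}(\xi\exp(-i\phi))>\frac14C_0(1+|t|)^\mu$. For large $C_0$ the function $V$ is small there, and the right side is a contraction on $\sup|e|\le\frac14$. The solutions for nearby $\phi$ agree, because a nonzero difference would grow exponentially. The iterates are uniformly $O(|\xi|^{\alpha-2})$, and dominated convergence gives the last assertion. ∎

Write the decaying solution as $u=\tilde\psi+m(t)\psi$. The function $m$ is meromorphic, and its poles are the eigenvalues $t_l$, at which $\psi$ decays. These are real by Green's formula. They are positive because $\psi\ge\xi^{(1+\beta)/2}$ for $t\le0$. Green's formula also gives

$$(t-t_l)\int_0^\infty u(\xi,t)\,\psi(\xi,t_l)\,\xi^{\alpha-2}d\xi=-\beta.$$

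Letting $t\to t_l$, we see that $-m/\beta$ has simple poles with positive residues.

We need the classical counting formula

$$\#\{t_l\le t\}\sim\frac A{2\pi}t^\mu,\qquad A=2\int_0^1\sqrt{x^{\alpha-2}-1}\,dx=2\nu A_0.\tag{3.3}$$

It follows by counting the zeros of $\psi(t^\mu x,t)$ with Sturm's comparison theorem, using Bessel's equation near $x=0$ and constant coefficients on short intervals elsewhere.

We now rotate the equation. Both substitutions $\xi=e^{\mp i\pi/2}\eta$, $t=\omega^{\pm1}z$ lead to

$$v''+(1-\gamma\eta^{-2}+z\eta^{\alpha-2})v=0.$$

Let $v=\eta^{(1+\beta)/2}F_+(-\eta^2,z\eta^\alpha)$, and define $\tilde v$ in the same way from $\tilde\psi$. The solutions that decay at $\pm i\infty$ are

$$v_\pm=\tilde v+e^{\mp i\pi\beta/2}\,m(\omega^{\pm1}z)\,v.$$

Their logarithmic derivatives $r_\pm$ satisfy $|r_\pm\mp i|\le\frac14$ for $|\arg\eta|\le\pi/2$ and $|\eta|\ge\eta_0=C_0(1+|z|)^\mu$. Therefore $v=y_++y_-$, where the solutions

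$$y_\pm=\pm\frac{v'-r_\mp v}{r_+-r_-}\tag{3.4}$$

decay at $\pm i\infty$ and are entire in $z$.

Define

$$Q(z)=-\beta^{-1}\big[(\omega z)^jm(\omega z)+(\bar\omega z)^jm(\bar\omega z)\big].$$

Since $e^{-i\pi\beta/2}=-i\omega^j$, we have $v_+-v_-=i\beta z^{-j}Qv$. Consequently

$$y_\pm=\pm\frac{z^jv_\pm}{i\beta Q},\qquad W(y_+,y_-)=\frac{z^j}{iQ}.\tag{3.5}$$

This is the quantum Wronskian relation of [2] for our value of $\ell$. By (3.2) and (3.4), $z^j/Q$ is entire and bounded by $\exp(C(1+|z|)^\mu)$. Moreover,

$$Q(z)/z\ \text{ has a positive residue at each point }\omega^{\pm1}t_l,\qquad Q(0)\ge0.\tag{3.6}$$

For the last statement, note that $Q(0)=0$ if $j=1$, while $u(\xi,0)=e^{-\xi}$ and $Q(0)=2$ if $j=0$.

The symbol $\operatorname{fp}\int_0$ will mean that the series of the integrand at $0$ is integrated term by term, using the primitives $\xi^{p+1}/(p+1)$ and $\log\xi$ and omitting the lower limit. Put

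$$I(t)=t\,\operatorname{fp}\!\int_0^\infty\psi u\,\xi^{\alpha-4}d\xi.$$

The integral converges at infinity because $\psi u$ is bounded there. The series of $\psi^2\xi^{\alpha-4}$ has no term $\xi^{-1}$. The series of $t\psi\tilde\psi\xi^{\alpha-4}$ can have one only if $2\nu$ is an integer, and its coefficient is then a multiple of $t^{2\nu}$.

**Lemma 2.** *Let $d=c(\alpha)A^{-2M}$. As $t\to\infty$ inside $|\arg(-t)|<\pi$,*

$$m(t)=\frac{\Gamma(-\ell)}{\Gamma(\ell)}(-\nu^2t)^\ell\big[1-(d+o(1))(-t)^{-2\nu}\big],\tag{3.7}$$

$$I(t)=(a_1+a_2\log(-t))(-t)^{2\nu}+a_3+o(1),\tag{3.8}$$

*where $a_1,a_2,a_3$ are constants and $a_2=0$ unless $2\nu$ is an integer.*

*Proof.* Put $t=R\tau$, $\xi=R^{-\nu}x$, $\kappa=R^{-2\nu}$, with $\tau$ in a compact subset of $\mathbb C\setminus[0,\infty)$. The equation becomes

$$U''=(q^2+\gamma x^{-2})U,\qquad q=(\kappa-\tau x^{\alpha-2})^{1/2}.$$

Let $\Psi_\kappa=x^{(1+\beta)/2}F_+(\kappa x^2,\tau x^\alpha)$, and let $U_\kappa=\tilde\Psi_\kappa+m_\kappa\Psi_\kappa$ be the decaying solution. Then $m_\kappa=R^{-\ell}m(R\tau)$. For $\kappa=0$ these solutions are multiples of $\sqrt x\,I_\ell$ and $\sqrt x\,K_\ell$, the modified Bessel functions being taken at $2\nu\sqrt{-\tau}\,x^{\alpha/2}$. In particular,

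$$U_0=\frac{2(-\nu^2\tau)^{\ell/2}}{\Gamma(\ell)}\sqrt x\,K_\ell,\qquad m_0=\frac{\Gamma(-\ell)}{\Gamma(\ell)}(-\nu^2\tau)^\ell.$$

Uniformly in $\kappa\ge0$ we have $\operatorname{Re}q\ge2c|q|$, $|q|\ge cx^{\alpha/2-1}$, and $q'/q=O(1/x)$. If a logarithmic derivative is written as $\pm q(1+e)$, then for $|e|\le c$

$$e'=\mp q(2e+e^2)+O(1/x).$$

Beyond a large $x_0$, the disk $|e|\le c$ is thus invariant forward for the upper sign and backward for the lower sign.

Backward invariance produces a decaying solution, so $s_-=U_\kappa'/U_\kappa$ stays in its disk. The function $s_+=\Psi_\kappa'/\Psi_\kappa$ starts inside its disk for $\kappa=0$, by the asymptotics of $I_\ell$, and hence also for small $\kappa$. It follows that $\pm\operatorname{Re}s_\pm\ge c^2x^{\alpha/2-1}$ for $x\ge x_0$.

The quotients $\Delta_\pm=(s_\pm(\kappa)-s_\pm(0))/\kappa$ satisfy

$$\Delta_\pm'+(s_\pm(\kappa)+s_\pm(0))\Delta_\pm=1.$$

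Integrate from $x_0$ for the upper sign and from $\infty$ for the lower sign. This shows that $\Delta_\pm=O(x^{1-\alpha/2})$ and that $\Delta_\pm$ converge locally uniformly as $\kappa\to0$.

Since $\Psi_\kappa U_\kappa=\beta/(s_+-s_-)$, the difference quotient of this product converges and is $O(x^{3-3\alpha/2})$. That bound is integrable against $x^{\alpha-4}$ on $[x_0,\infty)$. Also $m_\kappa$ is determined by $s_-(x_0)$, and so has a derivative at $\kappa=0$. Hence $\operatorname{fp}\int_0^\infty\Psi_\kappa U_\kappa x^{\alpha-4}dx$ has a derivative at $\kappa=0$, uniformly in $\tau$.

Scaling gives

$$I(R\tau)=\frac\tau\kappa\operatorname{fp}\!\int_0^\infty\Psi_\kappa U_\kappa x^{\alpha-4}dx+a_2(-R\tau)^{2\nu}\log R.$$

Thus $I(t)-a_2(-t)^{2\nu}\log(-t)=R^{2\nu}f_0(\tau)+f_1(\tau)+o(1)$ with holomorphic $f_0,f_1$. The left side depends only on $R\tau$, so $f_0$ and $f_1$ are homogeneous of degrees $2\nu$ and $0$. This proves (3.8).

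Green's formula gives $m_\kappa-m_0=-\kappa\beta^{-1}\int_0^\infty U_\kappa U_0\,dx$, and the integral tends to $\int_0^\infty U_0^2dx$. Now use $\Gamma(\ell)\Gamma(-\ell)=-\pi/(\ell\sin\pi\ell)$ and

$$\int_0^\infty x^{4\nu-1}K_\ell(x)^2dx=\frac{\sqrt\pi\,\Gamma(2\nu)\Gamma(2\nu+\ell)\Gamma(2\nu-\ell)}{4\,\Gamma(2\nu+\frac12)}.$$

We obtain (3.7) with

$$d=-\frac{\sin\pi\ell}{2\sqrt\pi}\,\frac{\Gamma(2\nu)\Gamma(2\nu+\ell)\Gamma(2\nu-\ell)}{\Gamma(2\nu+\frac12)}\,(2\nu)^{-2M}=c(\alpha)A^{-2M}.\qquad∎$$

Inside $S$ we have $-\omega^{\pm1}z=ze^{\pm i(\theta-\pi)}$, and $\cos\nu(\theta-\pi)=\sin\pi\nu$. So (3.7) yields

$$Q(z)=b_0\big(z^\nu-(d+o(1))z^{-\nu}\big),\qquad b_0=\frac{2\pi\nu^{2\ell}}{\beta\ell\,\Gamma(\ell)^2}>0.\tag{3.9}$$

Inside the complement of $S$,

$$\log|Q(z)|=-Ag(z)+o(|z|^\mu).\tag{3.10}$$

To see this, consider the subharmonic functions $R^{-\mu}\log|(Rz)^j/Q(Rz)|$. They are locally bounded above and tend to $0$ in the interior of $S$, so they are precompact in $L^1_{\rm loc}$. By (3.3) every limit has the Riesz measure of $Ag$. It therefore differs from $Ag$ by a harmonic function vanishing in $S$, that is, by zero. Off $\partial S$ the functions are harmonic, so the convergence is locally uniform there.

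## 4. Solution of the Problem on the Sector

Up to normalization, the extremal function will be

$$h(z)=-z^{1-j}\Big\{\operatorname{fp}\!\int_0^{\eta_0}v^2\,\eta^{\alpha-4}d\eta+\sum_\pm\int_{\eta_0}^{\pm i\infty}v\,y_\pm\,\eta^{\alpha-4}d\eta\Big\}.\tag{4.1}$$

The paths follow $|\eta|=\eta_0$ to the imaginary axis and then follow that axis. Since $v=y_++y_-$, the value does not depend on the splitting point $\eta_0$.

**Lemma 3.** *The function $h$ is entire and real on the real axis, and $\log|h|\le Ag+o(|z|^\mu)$. There is a real $a_0$ such that, inside $S$,*

$$h(z)=a_0(z^\nu+dz^{-\nu})+o(|z|^{-\nu}).\tag{4.2}$$

*Proof.* We have $vy_\pm=y_\pm^2+W(y_+,y_-)/(r_--r_+)$, and $|y_\pm|$ decreases toward $\pm i\infty$. By (3.2) and (3.4) these products are bounded by $e^{C\eta_0}$ on the paths. The first integral has the same bound, term by term. So $h$ is entire and $\log|h|\le C(1+|z|)^\mu$. It is real on the real axis by symmetry.

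Split $v^2=vy_++vy_-$ in the first integral, insert (3.5), and return to the variable $\xi$. This gives

$$i\beta\,Q(z)h(z)=I(\omega z)-I(\bar\omega z)+a_4z^{2\nu}.$$

The last term comes from rotating a logarithm and is absent unless $2\nu$ is an integer.

Apply (3.8) inside $S$. The constants $a_3$ cancel. The terms with $\log z$ cancel too, because $(-\omega z)^{2\nu}=(-\bar\omega z)^{2\nu}$ for integer $2\nu$. Hence $Qh=\text{const}\cdot z^{2\nu}+o(1)$, and (3.9) gives (4.2).

Inside the complement of $S$, the product $Qh$ grows at most like a power. By (3.10), the indicator of $h$ is therefore at most that of $Ag$ in all directions except $\pm\theta$. Continuity of the indicator and the usual uniform estimate [11, Chapter I] give the stated bound. ∎

The next lemma is the central step.

**Lemma 4.** *For $t>0$ we have $\operatorname{Re}h(\omega t)\ge0$, with equality exactly at the eigenvalues $t_l$.*

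*Proof.* The proof has two parts: (I) we express $\operatorname{Re}h(\omega t)$ as an inverse Laplace transform; (II) we determine its sign.

(I) Put $z=\omega t$ and $\eta=e^{-i\pi/2}\xi$. The decomposition $v=y_-+y_+$ becomes $\psi=\psi_1+\psi_2$, where $\psi_1$ decays at $+\infty$ and $\psi_2$ at $e^{i\pi}\infty$. Because $\beta=1-j\alpha$, the phase factors in (4.1) combine to $i$. Writing $d\lambda=\xi^{\alpha-4}d\xi$, we get

$$h(\omega t)=-it^{1-j}X,\qquad X=\operatorname{fp}\!\int_0^1\psi^2d\lambda+\int_1^\infty\psi\psi_1\,d\lambda+\int_1^{e^{i\pi}\infty}\psi\psi_2\,d\lambda.$$

At an eigenvalue $\psi_2=0$, so $X$ is real and $\operatorname{Re}h(\omega t)=0$. Otherwise Lemma 1 gives

$$\psi_2'/\psi_2=-r(e^{-i\pi}\xi,\omega^2t)=1-(\tfrac t2+o(1))\xi^{\alpha-2},\qquad 0\le\arg\xi\le\pi.$$

For large $|\xi|$, therefore, $|\psi_2|$ decreases upward along $\operatorname{Re}\xi=1$ and decreases to the left along horizontal lines. The product $\psi_1\psi_2$ is bounded for large $|\xi|$ in the upper half-plane, since it is a Wronskian divided by a difference of logarithmic derivatives. So the last path may be replaced by the ray from $1$ to $1+i\infty$.

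Write $f^*(\xi)=\overline{f(\bar\xi)}$ and $Y=\psi_2\psi_2^*$. The function $\psi_1^*$ is a constant multiple of $\psi_1$, and

$$\psi\psi_2=Y+\psi_1^*\psi_2,\qquad \psi\psi_2^*=Y+\psi_1\psi_2^*.$$

In particular $Y$ is bounded on $\operatorname{Re}\xi=1$. In $X-\overline X$, turn the integrals of the bounded products $\psi_1^*\psi_2$ and $\psi_1\psi_2^*$ onto the real axis. There they cancel the integral already present, since $\psi_1^*\psi_2-\psi_1\psi_2^*=\psi(\psi_1^*-\psi_1)$. What remains is

$$\operatorname{Re}h(\omega t)=\pi t^{1-j}J(2),\qquad J(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{(x-2)\xi}\,Y(\xi)\,\xi^{\alpha-4}d\xi.\tag{4.3}$$

The function $J$ is continuous.

(II) The potential $V$ is the Laplace transform of

$$\widehat V(x)=\frac{t\,x^{1-\alpha}}{\Gamma(2-\alpha)}-\gamma x\ge0.$$

Fix $0<x_0<2$. The equation

$$(2-x)\Sigma=\widehat V+\Sigma*\Sigma$$

has a nonnegative integrable solution on $[0,x_0]$. Indeed, iteration from $\Sigma=0$ preserves the sign and is a contraction on a small ball of $L^1(e^{-Kx}dx)$ when $K$ is large. The function $s(\xi)=\int_0^{x_0}e^{-x\xi}\Sigma(x)dx$ then satisfies

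$$s'+2s=V+s^2+O(e^{-x_0\xi})\qquad(\xi\to+\infty).$$

The function $1-\psi_2'/\psi_2$ satisfies the same equation without the error term. Both functions tend to zero, so their difference $\Delta$ obeys $\Delta'+(2+o(1))\Delta=O(e^{-x_0\xi})$. Thus $\Delta=O(e^{-x_0\xi})$. Integrating, we find on the real axis

$$e^{-2\xi}Y(\xi)=C_1\exp\Big(-2\int_0^{x_0}(1-e^{-x\xi})\frac{\Sigma(x)}x\,dx\Big)+O(e^{-x_0\xi}),\qquad C_1>0.\tag{4.4}$$

By the Lévy–Khintchine formula, the exponential on the right is the Laplace transform of a probability measure $\Pi$ on $[0,\infty)$. Its logarithm is $o(\xi)$, so $0$ lies in the support of $\Pi$.

In $\operatorname{Re}\xi\ge1$ the coefficient of (3.1) is bounded, so $Y$ is of exponential type there. The remainder in (4.4), multiplied by $e^{x_0\xi}$, is bounded on the boundary line and on the real axis. By the Phragmén–Lindelöf theorem in the two quadrants it is bounded throughout. The remainder therefore contributes nothing to $J(x)$ for $x<x_0$, and

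$$J(x)=\frac{C_1}{\Gamma(4-\alpha)}\int_{[0,x]}(x-y)^{3-\alpha}\,d\Pi(y),\qquad 0<x<x_0.$$

Since $x_0<2$ was arbitrary, $J$ is positive and increasing on $(0,2)$. Hence $J(2)>0$. ∎

**Lemma 5.** *We have $\operatorname{Re}(h-a_0z^\nu)\ge0$ on $S$, and $a_0>0$.*

*Proof.* Let $F=h-a_0z^\nu+1$. Then $\operatorname{Re}F\ge1$ on $\partial S$, and $F\to1$ inside $S$. By the minimum principle and symmetry, it suffices to bound $\operatorname{Re}F$ below near one boundary ray.

Use the variable $t=\omega z$ in $0\le\arg t\le3\phi_0$, with $\phi_0$ small. Let $E$ be a zero-free holomorphic function in the upper half-plane whose argument is the Poisson integral of $\arg F(|t|)\in(-\pi/2,\pi/2)$. Then $\operatorname{Re}E>0$, and hence

$$|E|^{\pm1}\le C(1+|t|)^2/\operatorname{Im}t.$$

The function $\Theta=F/E$ is positive for $t>0$ and extends across this ray by reflection. The submean inequality on unit disks shows that $\log|\Theta|$ is bounded above by a power of $|t|$. On $\arg t=\pm2\phi_0$ we have $\Theta=O(|t|)$, and by Phragmén–Lindelöf this holds between these rays. So $\Theta'=O(1)$ for $|\arg t|\le\phi_0$. For large $|t|$ with $0<\arg t\le\phi_0$ it follows that

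$$\operatorname{Re}F\ge\Theta(\operatorname{Re}t)\operatorname{Re}E-C\,|E|\operatorname{Im}t\ge-C|t|^2.$$

The Phragmén–Lindelöf theorem for harmonic functions now bounds $\operatorname{Re}F$ below in this thin sector, which proves the inequality.

By Lemma 4 the function $\operatorname{Re}(h-a_0z^\nu)$ is not identically zero. The Herglotz representation and (4.2) give $a_0d>0$. ∎

*Proof of Theorem 3.* Let $\varrho_0=A^{1/\mu}$. By Lemmas 3–5, the function

$$H_\alpha(z)=\varrho_0^{\,\nu}\,h(z/\varrho_0)/a_0$$

belongs to $\mathcal K$, has the stated contact points, and satisfies $\mathcal C(H_\alpha)=dA^{2M}=c(\alpha)$.

Now let $H\in\mathcal K$ with $\mathcal C(H)<\infty$. Replacing $H$ by $(H+H^*)/2$, we may assume that $H$ is real on the real axis. Then $e(\zeta)=H-z^\nu$ satisfies

$$e(\zeta)=\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Re}e(iy)}{\zeta-iy}\,dy,\tag{4.5}$$

so $\zeta e(\zeta)\to\mathcal C(H)$ inside $S$. For $0<\varrho<\varrho_0$ put

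$$H_1(z)=\varrho^{-\nu}H(\varrho z),\qquad F=H_1Q/b_0,\qquad c_1=\varrho^{-2\nu}\mathcal C(H)-d.$$

By (3.9), $F=z^{2\nu}+c_1+o(1)$ inside $S$. By (3.10), $F=O(\exp(-c|z|^\mu))$ on each closed subsector of the complement.

Choose $K>\mu$ and a small $\phi_0<\pi/(2K)$. For $|\phi-\theta|\le\phi_0$ put

$$E_\varepsilon(z)=\exp(-\varepsilon(\bar\omega z)^K),\qquad T(\phi)=\int_0^\infty\operatorname{Im}(FE_\varepsilon)(re^{i\phi})\,\frac{dr}r.$$

Apply the residue theorem to $FE_\varepsilon/z$ in $|\arg z-\theta|\le\phi_0$, indented at $0$. The minimum modulus theorem for $z^j/Q$ [11] provides large arcs whose contributions tend to zero. By (3.6) there are numbers $\lambda_l>0$ such that

$$T(\theta-\phi_0)-T(\theta+\phi_0)-2\phi_0F(0)=2\pi\sum_l\lambda_l\,e^{-\varepsilon t_l^K}\operatorname{Re}H_1(\omega t_l).$$

Let $\varepsilon\to0$. Cauchy's theorem in $\theta+\phi_0\le\arg z\le\pi$ gives

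$$T(\theta+\phi_0)\to(\pi-\theta-\phi_0)F(0).$$

In $T(\theta-\phi_0)$ we may replace $F$ by $F_0=F-z^{2\nu}$, because the integral of $z^{2\nu}E_\varepsilon\,dz/z$ can be turned onto $\arg z=\theta$, where it is real. Write $E_\varepsilon$ as the indicator function of $r<\varepsilon^{-1/K}$ plus a remainder.

By Cauchy's theorem in $0\le\arg z\le\theta-\phi_0$, the indicator function contributes $(\theta-\phi_0)(c_1-F(0))+o(1)$. After scaling, the contribution of the remainder tends to

$$c_1\int_0^\infty\operatorname{Im}\exp(-r^Ke^{-iK\phi_0})\,\frac{dr}r=c_1\phi_0.$$

Collecting terms, we obtain the quadrature formula

$$\theta\big(\varrho^{-2\nu}\mathcal C(H)-d\big)=\frac{\pi Q(0)}{b_0}H_1(0)+2\pi\sum_l\lambda_l\operatorname{Re}H_1(\omega t_l).\tag{4.6}$$

Its right side is nonnegative. Letting $\varrho\to\varrho_0$ gives $\mathcal C(H)\ge c(\alpha)$. ∎

## 5. The Lower Bound for Polynomials

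When working at one corner $z_k$ we form $\nu,\mu,\theta,S,g$ from its angle $\alpha_k$. We move the corner to $z=0$ by a rigid motion, so that its tangent sector is $S$. Lehman's expansions [10] give $a,b,\varepsilon_0>0$ such that

$$X(z):=2\,\frac{w_k-\varphi}{w_k+\varphi}=az^\nu(1+O(|z|^{\varepsilon_0})),\qquad \log\frac{\Phi}{\Phi(z_k)}=b(-z)^\mu(1+O(|z|^{\varepsilon_0})),\tag{5.1}$$

in $\overline G$ and outside $G$, respectively. These relations may be differentiated. In particular $\Lambda_k=ab^{-\nu/\mu}$. We introduce the scales

$$N=(nb)^{1/\mu},\qquad Z=Nz,\qquad \delta=\delta_k=aN^{-\nu}=\Lambda_kn^{-\nu/\mu}.$$

Let $g_G=\log|\Phi|$ outside $G$ and $g_G=0$ on $G$. The boundary arcs deviate from $\partial S$ by $O(|z|^2)$. Hence, for a sufficiently small $\varepsilon_1>0$,

$$ng_G(z)=g(Z)+o(1)\qquad\text{uniformly for }|Z|\le2N^{\varepsilon_1}.\tag{5.2}$$

**Proposition 1.** *Let $B$ be as in Theorem 2. Let $\deg p_n\le n$, $\|p_n\|\le1$, and $u_n=1-p_n/B$. If the measures $n^{2M}\operatorname{Re}u_n\,d\sigma$ converge weakly to a finite measure $\mathfrak m$ along a subsequence, then*

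$$\mathfrak m(\{w_k\})\ge\tfrac12c(\alpha)\Lambda_k^2|B'(w_k)|\qquad(k\in\mathcal D).$$

*Proof.* On the circle $|u_n|^2\le2\operatorname{Re}u_n$, so $\|u_n\|_{L^2(\sigma)}=O(\delta)$. Write $u_n=\tilde u_n+R_n$, where $\tilde u_n$ is the Herglotz integral of $\operatorname{Re}u_n$. Then

$$\operatorname{Re}\tilde u_n\ge0,\qquad |\tilde u_n|\le C\delta^2/(1-|\varphi|).\tag{5.3}$$

The function $R_n$ is purely imaginary on the circle, and $BR_n\in H^2$. By reflection it lies in a fixed finite-dimensional space of rational functions. Its $L^2$ norm is $O(\delta)$, so $R_n$ and $R_n'$ are $O(\delta)$ near the circle.

Consider the polynomials

$$H_n(Z)=\frac{1-p_n(z)/B(w_k)-R_n(w_k)}{|B'(w_k)|\,\delta}.$$

Their numerator equals $1-B/B(w_k)+\tilde u_nB/B(w_k)+O(\delta|\varphi-w_k|)$ near the corner. Since $w_kB'(w_k)/B(w_k)=|B'(w_k)|$, we have, locally uniformly in the interior of $S$,

$$H_n(Z)=Z^\nu+\frac{\tilde u_n}{|B'(w_k)|\delta}+o(1).\tag{5.4}$$

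We show that $H_n$ is a normal family in the whole plane. If $\varepsilon_1$ is small, the points of $1+S$ with $|Z|\le2N^{\varepsilon_1}$ lie in $G$ and satisfy $1-|\varphi|\ge c\delta|Z|^{\nu-1}$. At these points (5.3) gives

$$|H_n|\le C(|Z|^\nu+|Z|^{1-\nu})\le C'|Z|^\nu,$$

because $\nu>\frac12$. The Bernstein–Walsh inequality and (5.2) give $\log|H_n|\le g(Z)+C\log n$ for $|Z|\le2N^{\varepsilon_1}$. Also $g(Z)\le g(Z-1)$, since $g$ is nonincreasing along horizontal lines.

Thus the function

$$\log|H_n(Z)|-g(Z-1)-\nu\log|Z-2|$$

is subharmonic in the sector $\{|Z-1|<N^{\varepsilon_1}\}\setminus(1+S)$. It is at most $C$ on the straight sides and at most $C\log n$ on the arc. On bounded sets the harmonic measure of the arc is $O(N^{-\mu\varepsilon_1})$. So $H_n$ is locally bounded, and every limit $H$ satisfies

$$\log|H(Z)|\le g(Z-1)+C\log(2+|Z|).$$

Together with (5.3) and (5.4), this shows that $H\in\mathcal K$.

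Let $I_0$ be a closed arc of the circle with $w_k$ in its interior. At a fixed point $Z=x>0$ we have $1-|\varphi|\sim\delta x^\nu$. The Poisson kernel of this point is at most $2/(1-|\varphi|)$ on $I_0$ and is $O(\delta)$ off $I_0$. By (5.4),

$$x^\nu\operatorname{Re}(H(x)-x^\nu)\le\frac{2\,\mathfrak m(I_0)}{\Lambda_k^2|B'(w_k)|}.$$

Let $x\to\infty$, shrink $I_0$ to $w_k$, and apply Theorem 3. ∎

## 6. Construction of Almost Best Polynomials

We first smooth the extremal function of a corner.

**Lemma 6.** *For every $\varepsilon>0$ there are $H\in\mathcal K$ and $\kappa<1$ such that $c'=\mathcal C(H)\le c(\alpha_k)+\varepsilon$ and, for every $K$,*

$$H(Z)=Z^\nu+(c'+o(1))Z^{-\nu}+O(|Z|^{-K}e^{\kappa g(Z)}),\qquad Z\to\infty,\ |\arg Z|\le\pi.\tag{6.1}$$

*Proof.* For integer $\nu$ take $H=Z^\nu$. Otherwise let $f$ be a smooth probability density supported in a compact subinterval of $(0,1)$ close to $1$, and put

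$$H(Z)=\int\tau^{-1}H_{\alpha_k}(\tau^{\alpha_k}Z)f(\tau)\,d\tau.$$

Then $c'=c(\alpha_k)\int\tau^{-2}f\,d\tau$, and $\log|H|\le\kappa_0g+o(|Z|^\mu)$ with $\kappa_0<1$. Apply (4.5) to $e=H_{\alpha_k}-Z^\nu$. It gives

$$D:=Z^\nu(H-Z^\nu)-c'=\frac1\pi\int\Xi(iy/\zeta)\operatorname{Re}e(iy)\,dy,\qquad \Xi(x)=x\int\frac{\tau^{-2}f(\tau)}{\tau-x}\,d\tau.$$

Each function $(x\,d/dx)^p\,\Xi$ is bounded off the real axis and tends to $0$ at $x=0$. By dominated convergence, $D_p=(Z\,d/dZ)^pD$ tends to $0$ at infinity uniformly on the closed sector $S$.

Let $\kappa_0<\kappa_1<\kappa<1$. By Phragmén–Lindelöf, $D_p\exp(-\kappa_1(-Z)^\mu)$ is bounded for $\theta\le\arg Z\le\pi$, $|Z|\ge1$. Taylor's formula in the angle $\phi=\arg Z-\theta$ gives $|D|\le o(1)+C_p\phi^pe^{\kappa_1g}$. Since $\phi\le Cg(Z)|Z|^{-\mu}$, this proves (6.1) in the upper half-plane. The lower half-plane follows by symmetry. ∎

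The next lemma will turn an almost holomorphic function into a polynomial, with an error concentrated at the corner.

**Lemma 7.** *Let $K_1=\nu+2\mu+3$ and let $n$ be large. If $F$ is measurable, has compact support, and satisfies*

$$|F|\le|Z|^{-1/2}(1+|Z|)^{-K_1-1}e^{ng_G},\tag{6.2}$$

*then $\partial v/\partial\bar Z=F$ has a continuous solution with $v=O(|z|^n)$ at infinity and $|v|\le C(1+|Z|)^{-\nu-1}$ on $\overline G$. The constant $C$ depends only on $G$.*

*Proof.* Let $z^*$ be the point $Z=-L_1$. Let $g_G(\cdot,z^*)$ be the exterior Green function with pole $z^*$, extended by zero, and put

$$\Upsilon=ng_G-K_1\big(\log|Z+L_1|+g_G(z,z^*)\big).$$

The Riesz measure of the expression in parentheses is exterior harmonic measure at $z^*$. By Harnack's inequality it is at most $\coth(g_G(z^*)/2)\sim2nL_1^{-\mu}$ times the Riesz measure of $g_G$. So $\Upsilon$ is subharmonic if the fixed number $L_1$ is large.

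On $\overline G$ the expression in parentheses is $\log(1+|Z|)+O(1)$. The same holds outside $G$, by the maximum principle applied to its difference from $\log|Z-1|$. Hence

$$\Upsilon=ng_G-K_1\log(1+|Z|)+O(1).$$

Hörmander's theorem [8, Theorem 4.4.2] states that for subharmonic $\Upsilon$ there is a solution with

$$\int|v|^2e^{-2\Upsilon}(1+|Z|^2)^{-2}dA(Z)\le\int|F|^2e^{-2\Upsilon}dA(Z).$$

By (6.2) the right side is bounded independently of $n$. The solution is continuous because $F\in L^3$. It is holomorphic near infinity, and there it is $O(|z|^n)$.

About a point $Z_0$ corresponding to $\overline G$, take the disk of radius $(1+|Z_0|)^{-2\mu}$. On this disk $ng_G\le C$. Near the corner this follows from $|\nabla g_G|\le C|z|^{\mu-1}$, and elsewhere from the bound $g_G\le C\operatorname{dist}(z,G)^{1/2}$, which holds for every continuum. The Cauchy–Pompeiu formula on the disk gives

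$$|v(Z_0)|\le C(1+|Z_0|)^{2\mu+2-K_1}.\qquad∎$$

**Proposition 2.** *Let $B,P$ be as in Theorem 2 and let $\varepsilon>0$. There are polynomials $p_n$ with $\deg p_n\le n$ and $\|p_n\|\le1$ such that*

$$\limsup_{n\to\infty}n^{2M}\!\int\operatorname{Re}\Big(1-\frac{p_n}B\Big)P\,d\sigma\le\frac{c(\alpha)}2\sum_{k\in\mathcal D}\Lambda_k^2|B'(w_k)|P(w_k)+C\varepsilon,$$

*where $C$ is independent of $\varepsilon$. If $B(0)=0$, we may require $p_n(0)=0$.*

*Proof.* Sums over $k$ in this proof run over all singular corners. Note that $\delta_k=o(n^{-M})$ for singular corners outside $\mathcal D$.

(I) *Local coordinates.* At a singular corner put $\chi=(X/a)^{\alpha_k}$. This function maps the boundary arcs into $\partial S$. By reflection it extends to $|\arg z|\le\theta+2\phi_0$ near $0$, for some small $\phi_0$. Let $\mathcal W=\{|\arg z|\ge\theta+\phi_0\}$. Multiply $\chi-z$ by a smooth function of $\arg z$ that equals $1$ off $\mathcal W$ and vanishes for $|\arg z|\ge\theta+2\phi_0$. This extends $\chi$ to a disk $|z|<3r$, where

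$$\chi=z+O(|z|^{1+\varepsilon_0}),\qquad \partial\chi=1+O(|z|^{\varepsilon_0}),\qquad \bar\partial\chi=O(|z|^{\varepsilon_0}),$$

after decreasing $\varepsilon_0$ if necessary.

The functions $bg(\chi)$ and $g_G$ vanish on $\overline G$, and their gradients differ by $o(|z|^{\mu-1})$. Integrating along circles from $\partial G$ shows that their ratio tends to $1$ at the corner. With $\kappa$ from Lemma 6, we may therefore choose $r$ so that, for some $\kappa'<1$,

$$\kappa g(N\chi)\le\kappa'ng_G\ \text{ on the disk},\qquad ng_G\ge c|Z|^\mu\ \text{ on its part in }\mathcal W.\tag{6.3}$$

Let $[Z]^\nu$ be $Z^\nu$ times a smooth function of $\arg Z$ that equals $1$ for $|\arg Z|\le\theta+2\phi_0$ and vanishes near the negative axis. Extend $\varphi$ to the disk by

$$\tilde\varphi=w_k\frac{2-x}{2+x},\qquad x=a[\chi]^\nu=\delta[N\chi]^\nu.$$

Away from these disks let $\tilde\varphi$ be the analytic continuation of $\varphi$. We work in a fixed thin neighborhood $\Omega$ of $\overline G$ that meets each of the local wedges only in $|z|<r$.

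(II) *The trial function.* Let $s(Z)$ be $(Z+1)^{-\nu}$ times a smooth cutoff with bounded gradient. The cutoff is to vanish near $(-\infty,-1]$ and to equal $1$ when $|Z|\le\frac12$ or $|\arg Z|\le\theta+2\phi_0$. With $H$ from Lemma 6 and a number $L\ge1$ to be chosen, put

$$\tilde H(Z)=H(Z)+\varepsilon L^{-\nu}s(Z/L),\qquad \tilde c=c'+\varepsilon.$$

The added term is $\varepsilon(Z+L)^{-\nu}$ on $S$. Hence, on $\partial S$,

$$\operatorname{Re}\tilde H\ge c\,\varepsilon L^{-\nu}(1+|Z|)^{-\nu-1},\qquad \frac1\pi\int_{\partial S}\operatorname{Re}\tilde H\,|d\zeta|=\tilde c.\tag{6.4}$$

Take fixed smooth cutoffs with values in $[0,1]$: $\vartheta_k$ equal to $1$ on $|z|\le r$ and supported in $|z|<2r$, and $\vartheta$ equal to $1$ near $\overline G$ and supported in $\Omega$. Define

$$U_k=\vartheta_k\,\delta\big(\tilde H(N\chi)-[N\chi]^\nu\big)+(1-\vartheta_k)\frac{\tilde c\,\delta^2}2\,\frac{w_k+\tilde\varphi}{w_k-\tilde\varphi},$$

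$$f_n=\vartheta\,B(\tilde\varphi)\Big(1-\sum_k|B'(w_k)|U_k\Big).$$

(III) *The size of $\bar\partial f_n$.* On the support of $\bar\partial\vartheta$, the function $g_G$ has a positive lower bound. By (6.1) and (6.3), the term containing $\bar\partial\vartheta$ is $O(n^{-K}e^{ng_G})$ for every $K$.

Where $\bar\partial\vartheta_k\ne0$ in $\Omega$, put $\zeta=(N\chi)^\nu$, so that $|\zeta|\asymp1/\delta$. The two expressions joined in $U_k$ differ there by $\delta(\tilde H(N\chi)-\zeta-\tilde c/\zeta)$. By (6.1) this is $o(\delta^2)+O(n^{-K}e^{ng_G})$.

All other terms are supported in the sets $\mathcal W\cap\{|z|<r\}$. There $f_n/\vartheta$ is the sum of

$$\mathcal E(x,y)=B\Big(w_k\frac{2-x}{2+x}\Big)\big(1+|B'(w_k)|(x-y)\big),\qquad y=\delta\tilde H(N\chi),$$

and a holomorphic function of $x$ of size $O(n^{-2M})$. The function $\mathcal E$ is linear in $y$, and $\mathcal E_x(0,0)=0$. Differentiating with respect to $\bar Z$ therefore gives

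$$O\big((|x|+|y|+n^{-2M})\,\delta|Z|^{\nu-1}+|\partial y/\partial\bar Z|\big).$$

By (6.1), (6.3) and Cauchy's estimate, $H(N\chi)$ and $H'(N\chi)$ are $O(e^{ng_G-c|Z|^\mu})$ on the wedge. The part of $\partial y/\partial\bar Z$ arising from $\bar\partial\chi$ carries the factor $\delta(|Z|/N)^{\varepsilon_0}$. The part arising from $\bar\partial s$ is at most $C\varepsilon\delta$ and is supported where $|Z|\ge L/3$. Since $\nu>\frac12$, the whole expression is at most

$$\delta\big(C\varepsilon e^{-cL^\mu}+o(1)\big)$$

times the right side of (6.2), with $C,c$ independent of $L$.

(IV) *Correction.* Apply Lemma 7 at each corner, assigning the terms $O(n^{-K}e^{ng_G})$ to any one of them. For the terms $o(\delta^2)$ use the ordinary Cauchy transform in $z$. We obtain a function $v$ such that $f_n-v$ is entire and $O(|z|^n)$, hence a polynomial of degree at most $n$. With $\varpi_k=\delta_k(1+|Z_k|)^{-\nu_k-1}$, we have on $\overline G$

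$$|v|\le\sum_k\big(C\varepsilon e^{-cL^{\mu_k}}+o(1)\big)\varpi_k+o(n^{-2M}).\tag{6.5}$$

Away from its corner, $\varpi_k=o(\delta_k^2)$. On $\partial G$, (6.4) and (6.1) therefore give

$$\operatorname{Re}U_k=\vartheta_k\delta\operatorname{Re}\tilde H(N\chi)\ge c\,\varepsilon L^{-\nu}\varpi_k-o(\delta^2),\qquad |U_k|=O\big(\delta(1+|Z|)^{-\nu}\big).$$

The second estimate implies $|U_k|^2=o(\varpi_k)$, because $|Z|=O(N)$ and $\nu>\frac12$.

Now fix $L$ so large that the terms $L^{-\nu_k}$ outweigh the exponentials in (6.5). From $|1-U|\le1-\operatorname{Re}U+\frac12|U|^2$ we obtain

$$\|f_n-v\|\le1+o(n^{-2M}).$$

If $B(0)=0$, the value of $f_n-v$ at the point $0\in G$ is $o(n^{-2M})$, and we subtract it. Dividing by a factor $1+o(n^{-2M})$ then gives $p_n$.

Near a corner $d\sigma=\dfrac{\delta|d\zeta|}{2\pi}\,\dfrac4{|2+X|^2}$. By (6.4) and dominated convergence,

$$\delta_k^{-2}\int\operatorname{Re}U_k\,P\,d\sigma\to\tfrac12\tilde c\,P(w_k).$$

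Also $\int\varpi_k\,d\sigma=O(\delta_k^2)$, so $\int|v|\,d\sigma\le(C\varepsilon+o(1))n^{-2M}$. These two estimates give the assertion. ∎

*Proof of Theorem 2.* The difference $\|\mathcal L\|-\|\mathcal L\|_n$ is the minimum of $\int\operatorname{Re}(1-p/B)P\,d\sigma$ over $\deg p\le n$, $\|p\|\le1$. Proposition 2 gives the upper bound. Since $\min P>0$, the measures $n^{2M}\operatorname{Re}(1-p/B)\,d\sigma$ of the minimizers have bounded mass. Proposition 1, applied to their weak limits, gives the lower bound. ∎

*Proof of Theorem 1.* Take $B(w)=w$ and $P=1$. If $p(0)=0$, then $\int(p/\varphi)\,d\sigma=\rho p'(0)$. Hence Proposition 2 gives

$$\limsup n^{2M}(1-\rho/\rho_n)\le\tfrac12c(\alpha)\sum_{k\in\mathcal D}\Lambda_k^2.$$

Let $p_n$ solve (1.1). The function $u_n=1-p_n/(\rho_n\varphi)$ is holomorphic in $G$, has nonnegative real part, and satisfies $u_n(0)=1-\rho/\rho_n$. So the last inequality bounds the total mass of every weak limit of $n^{2M}\operatorname{Re}u_n\,d\sigma$.

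By Proposition 1, the atoms at the points $w_k$, $k\in\mathcal D$, exhaust this bound. The measures therefore converge to the sum of these atoms, and the Herglotz formula yields

$$n^{2M}u_n\to\frac{c(\alpha)}2\sum_{k\in\mathcal D}\Lambda_k^2\,\frac{w_k+\varphi}{w_k-\varphi}$$

locally uniformly in $G$. At $0$ this is (2.2). Substitution into $p_n=\rho_n\varphi(1-u_n)$ gives (2.3). ∎

## 7. Applications

### 7.1. *Regular Polygons*

For a regular $m$-gon centered at $0$, with $m\ge5$, we have $\alpha=1-2/m$, $j=0$, and $M=(m+2)/(m-2)$. The two Schwarz–Christoffel formulas give

$$\Lambda_k^{\,\alpha}=\frac{m-2}{m+2}\,m^{4/m}\,\frac{\operatorname{cap}\overline G}{\rho},$$

where cap denotes logarithmic capacity. For the hexagon, (2.6) is a quartic oscillator, and

$$c(2/3)=\frac74\Big(\frac{\sqrt\pi\,\Gamma(5/4)}{\Gamma(7/4)}\Big)^4\approx16.34,\qquad \lim n^4\Big(\frac{\rho_n}\rho-1\Big)\approx237.$$

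### 7.2. *Reentrant Corners*

An L-shaped region has one singular corner, with $\alpha=3/2$. Here $c(3/2)\approx0.2335$, and

$$\frac{\rho_n}\rho-1\sim\tfrac12c(3/2)\,\Lambda^2\,n^{-2/3}.$$

Asymptotically, each further decimal digit of $\rho_n$ requires multiplying the degree by about $32$, whichever algorithm is used to solve (1.1). Theorem 1 justifies removing this leading error by extrapolation, both from $\rho_n$ and from the values of $p_n$ inside $G$.

### 7.3. *Limiting Cases*

The quotient $c(\alpha)/|\nu-1|$ tends to $\pi^2/3$ as $\nu\downarrow1$ and to $\pi^2/6$ as $\nu\uparrow1$. These numbers are half the least $L^1$ errors of minorants and majorants of $|x|$ of exponential type $1$ (cf. [12]). This agrees with the formal expansion $z^\nu\approx z+(\nu-1)z\log z$, so the two values of $j$ correspond to the two classical one-sided problems.

If $1/\alpha$ is an integer, which can occur only when a side is curved, our theorems give the bound $o(n^{-2M})$ but not the exact order. Cusps and the uniform convergence of $p_n$ up to the boundary are not treated here.
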